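# A Normal Form for Uniform Coordination of Arbitrarily Many Independent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies coordination synthesis when the number of agents is not fixed. The agents are copies of a CSP process that may be non-deterministic and have hidden actions. They interact only with a central coordinator. Every agent must be served infinitely often, and every group of $k$ agents must satisfy a linear temporal specification. A family of coordinators, one for each population size, is *uniform* if, roughly, the delay in meeting a group's obligations, counted in the group's own steps, does not grow with the population.

The main theorem states that a uniform family exists if, and only if, a single *sweep protocol* works for every size. In a sweep protocol each agent has its own controller, and the controllers share only a token that carries no data. It follows that uniform synthesis is decidable for state invariants combined with per-agent LTL goals, and for all specifications when the agents are deterministic and have no hidden actions. Without uniformity, both problems are shown to be undecidable. One of the reductions also refutes a conjecture of Barceló, Figueira and Morvan on cliques in automatic graphs.

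## 1 Introduction

Many coordination problems concern a fleet of interchangeable devices, such as warehouse robots, vehicles at a charging station, or clients of a shared resource. The task is usually easy to state for two or three devices, and it is meant to hold however many there are.

Bansal, Namjoshi and Sa'ar [2020] showed how to synthesize a coordinator for a fixed collection of CSP agents, from an arbitrary LTL specification and under partial knowledge. Their method works on the product of the agents, and the largest arbiter they report has three clients. They propose symmetry and modular reasoning as the way forward, and leave the design of such algorithms open.

The difficulty is completeness. One can easily restrict the search to modular solutions. But a central coordinator sees every response, and may use the behavior of one agent to decide how and when to serve another. The failure of a modular search therefore seems to say nothing about central coordinators.

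We show that the modular search is complete for uniform families of coordinators. The setting is that of the arbiter: $n$ identical agents interact only with the coordinator, each must be served infinitely often, and a formula $\varphi$ must hold for every $k$ of them. The formula may refer to hidden actions and states. Uniformity holds, for example, whenever the co-Büchi bound of bounded synthesis can be chosen independently of $n$. The results are as follows.

1. **A normal form** (Theorem 5.3). A uniform family exists exactly when one sweep protocol solves all sizes. A token travels along the line of agents, once per sweep. Its holder is served according to its own history and the number of the sweep, and nothing else. Such a protocol is correct for all sizes as soon as it is correct for size $k$.

2. **Complete synthesis algorithms** (Theorems 6.1 and 6.3). Uniform realizability is decidable for *separable* specifications, which consist of a $k$-ary state invariant and an LTL goal for each agent. It is also decidable for every specification if the agents are *passive*, that is, deterministic and without hidden actions. Both algorithms produce a finite-state protocol, and neither takes $n$ as input.

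3. **Matching limits** (Section 7). In either class, it is undecidable whether every size has some coordinator. With neither restriction, the uniform problem is undecidable as well.

| Agents | Specification | Uniform family | Arbitrary family |
|---|---|---|---|
| passive | separable | decidable | decidable |
| passive | arbitrary | decidable | undecidable |
| arbitrary | separable | decidable | undecidable |
| arbitrary | arbitrary | undecidable | undecidable |

The main technical obstacle is adaptivity. In a large computation, Ramsey's theorem finds many agents that are treated alike. A protocol must do more: it must fix an offer, and a place in the schedule, *before* the agent responds, and it must cope with every response. We obtain this from a density argument that is independent of the specification (Theorem 5.2).

## 2 Illustrative Examples

The following examples introduce sweeps and uniformity informally. An equation $P = a \to Q \mid b \to R$ says that $P$ becomes $Q$ on action $a$ and $R$ on action $b$. Action $a$ of agent $i$ is written $a.i$.

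**Example 0: The arbiter.** Let $P = \mathit{request} \to \mathit{grant} \to \mathit{release} \to P$, and require mutual exclusion. In each sweep, take the token holder through all three actions. This solves every size.

**Example 1: Partial knowledge.** A robot cycles through stages $j \in \mathbb Z_4$ and may break on a hidden action $b$:

$$W_j = \mathit{next} \to W_{j+1} \mid b \to F_j, \qquad F_j = \mathit{fault} \to \mathit{enter} \to \mathit{leave} \to \mathit{next} \to W_{j+1}.$$

No two robots may be two stages apart, and at most one may be in the repair bay, between *enter* and *leave*. In each sweep, offer the token holder both *next* and *fault*, since its state is unknown. After a fault, complete the repair and advance the robot before passing the token.

**Example 2: Both directions are needed.** Let $P = \mathit{in} \to \mathit{out} \to P$. Require each pair of agents, in one of its two orders, to produce $(\mathit{in}.1\ \mathit{in}.2\ \mathit{out}.2\ \mathit{out}.1)^\omega$. The solution alternates upward and downward sweeps.

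**Example 3: Realizability without uniformity.** Let $P = 0 \to P \mid 1 \to P$. Require any two agents to move alternately, and to receive different bits in infinitely many rounds. A coordinator can repeatedly spell out each agent's name in binary. However, if $n > 2^r$, some two agents agree during the first $r$ rounds. The delay grows with $n$, and no uniform family exists.

## 3 Background

### 3.1 Agents and Coordinators

A *template* is a finite CSP process $P=(S,\iota,\Sigma,\Gamma,\delta)$ with states $S$, start state $\iota$, public actions $\Sigma$, private actions $\Gamma$ and transition relation $\delta$. It is *passive* if it is deterministic and $\Gamma=\emptyset$. The environment $P^n$ is the interleaving of $n$ copies of $P$, indexed by $[n]=\{1,\dots,n\}$.

The *history* of a computation is its sequence of public actions. For $u\in\Sigma^*$, let $K(u)$ be the set of states in which a computation of $P$ with history $u$ can end. This set is closed under private transitions.

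As in [Bansal et al. 2020], coordinators are deterministic and have no private actions. We allow them infinitely many states. Thus a *coordinator* $M$ for size $n$ maps each finite word over $\Sigma\times[n]$ to the set of actions that it offers next. In $P^n\parallel M$, a public action can occur only when offered, while private actions are unconstrained.

Write $h|i$ for the actions of agent $i$ in a word $h$. A finite word $h$ is a *history of $M$* if each of its letters is offered after the preceding ones and every $K(h|i)$ is nonempty. An infinite word is a history of $M$ if all its prefixes are. Since the agents do not interact, the following holds.

> **Independence.** If $h$ is a finite history of $M$ and $s_i\in K(h|i)$ for all $i$, then some computation of $P^n\parallel M$ with history $h$ ends with each agent $i$ in state $s_i$.

**Fairness.** An infinite computation is *fair* if two conditions hold for each agent.

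- If a synchronization of that agent with $M$ is enabled infinitely often, the agent synchronizes infinitely often.
- The agent does not remain motionless forever in a state that has a private transition.

The first condition is that of Bansal et al. We add the second so that the private activity of one agent cannot freeze another. Finite maximal computations count as fair. Every finite computation extends to a maximal fair one, however the agents resolve their private choices.

### 3.2 Automata and Games

We use the following standard results.

- An LTL formula has an equivalent Büchi automaton of exponential size [Vardi and Wolper 1994]. First-order properties of infinite words translate effectively to LTL [Kamp 1968].
- A Büchi automaton with $b$ states has an equivalent deterministic parity automaton with $2^{O(b\log b)}$ states [Piterman 2007].
- Universality of Büchi automata is decidable in polynomial space, and a non-universal automaton rejects an ultimately periodic word, which can be computed [Sistla et al. 1987].
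- Parity games with finitely many priorities are positionally determined, even on infinite graphs [Zielonka 1998].

## 4 Problem Formulation

#### Specifications

A *specification* of arity $k\ge2$ is an LTL formula $\varphi$ over computations of $P^k$. Its atoms refer to the current states of the agents and to the next action, public or private.

The *restriction* of a computation or history to distinct agents $(i_1,\dots,i_k)$, listed in any order, deletes the other agents and their steps and renames $i_j$ to $j$.

**Definition 4.1 (Realizability).** A coordinator $M$ *solves* $(P,\varphi)$ at size $n\ge k$ if, in every maximal fair computation of $P^n\parallel M$, each agent synchronizes infinitely often and every restriction to $k$ agents satisfies $\varphi$. The instance is *realizable* if it can be solved at every size $n\ge k$.

#### Uniformity

Let $L$ consist of the infinite words $w$ over $\Sigma\times[k]$ such that every agent occurs infinitely often in $w$, and every computation of $P^k$ with history $w$ satisfies $\varphi$ under every ordering of the agents. The set $L$ is closed under permuting agents. Its complement is recognized by a Büchi automaton $\mathcal B$ that guesses the hidden steps, as in [Bansal et al. 2020, Section 5].

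A *family* consists of a solution $M_n$ for each $n$ in an infinite set of sizes. A *$j$-view* of the family is the restriction to $j$ agents of a finite history of some $M_n$.

**Definition 4.2 (Uniformity).** A family is *uniform* if $L$ contains every infinite word all of whose prefixes are $k$-views. An instance is *uniformly realizable* if it has a uniform family.

Thus a uniform family cannot postpone an obligation for longer and longer as the population grows. Nor can it leave to the fairness of the scheduler the task of eventually serving every agent. Time is measured by the public steps of the $k$ agents concerned, so the total length of a round may still grow with $n$. No relation is required between the coordinators for different sizes.

There are two useful sufficient conditions.

- *Bounded rank.* Suppose that no run of $\mathcal B$ on a $k$-view visits accepting states more than $b$ times. Then $\mathcal B$ accepts no limit of views, so the family is uniform. This is the condition used in bounded synthesis [Finkbeiner and Schewe 2013], with one bound for all sizes.
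- *Deadlines.* If $L$ is a safety language, every family is uniform. Indeed, each finite history extends to that of a maximal fair computation. The restrictions of the latter history lie in $L$, because the hidden steps of any $k$ agents can be replaced without affecting the others.

#### Sure offers

Let $K(u)\neq\emptyset$. A set $O\subseteq\Sigma$ is *sure after $u$* if every maximal path of private transitions starting in $K(u)$ contains a state that enables an action of $O$. Its *responses* are

$$A(u,O)=\{a\in O : K(ua)\neq\emptyset\}.$$

A sure offer has at least one response. Both notions depend on $u$ only through $K(u)$.

**Lemma 4.3.**

(a) If $M$ is a solution, then after every finite history $h$ its offer to some agent $i$ is sure after $h|i$.

(b) If $M$ has that property, and every infinite restriction of a history of $M$ to $k$ agents lies in $L$, then $M$ is a solution.

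*Proof.* (a) Suppose not. Each agent $i$ then has a maximal private path, starting in $K(h|i)$, that never enables an offered action. By independence, the starting states can be reached together. Interleaving the paths in round-robin order gives a maximal fair computation with finitely many synchronizations, a contradiction.

(b) Suppose that a maximal fair computation has a finite history $h$, and let the offer to agent $i$ be sure after $h|i$. The steps of $i$ after the last synchronization form a maximal private path, all of whose suffixes start in $K(h|i)$. So the path either ends in a state that enables the offer, or visits such states infinitely often. This contradicts maximality or fairness.

Hence some agent synchronizes infinitely often. Every restriction containing that agent is infinite and lies in $L$. As $k\ge2$, all agents synchronize infinitely often. So all restrictions of the history lie in $L$, and all restrictions of the computation satisfy $\varphi$. ∎

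## 5 Index Protocols and the Normal Form

This section proves the main theorem. The argument has four steps.

1. For each coordinator in a family, we construct one infinite history in which the agents divide evenly among the available responses.
2. We place these histories on a common time scale and take a limiting density of agents.
3. We find a local strategy all of whose timed behaviors have positive density nearby. Any finite set of these behaviors occurs in one of the histories, in a canonical interleaving.
4. Uniformity forces the times used by this strategy to form a sequence of sweeps.

### 5.1 Protocols

**Definition 5.1.** An *index protocol* $C$ consists of the following.

- A linear order $T$ of *indices*, each with a direction $\uparrow$ or $\downarrow$.
- A prefix-closed set $U\subseteq\Sigma^*$ containing the empty word $\epsilon$.
- For each $u\in U$, an offer $O(u)$ that is sure after $u$, such that the children of $u$ in $U$ are exactly the words $ua$ with $a\in A(u,O(u))$.
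- A map $\tau:U\to T$ that is nondecreasing along each branch of $U$.

It is a *sweep protocol* if $T=\mathbb N$ and $\tau$ tends to infinity along each branch.

An *event* $(i,u)$ stands for serving agent $i$ when its history is $u$. Events are ordered first by $\tau(u)$. Ties are broken by $i$, increasingly if that index has direction $\uparrow$ and decreasingly otherwise. Remaining ties are broken by $|u|$.

Given local histories $u_1,\dots,u_n$, call the events $(i,u_i)$ *pending*, and the events $(i,v)$ with $v$ a proper prefix of $u_i$ *completed*. The coordinator $C[n]$ selects the least pending event $(i,u_i)$ and offers $O(u_i)$ to agent $i$ alone. The events of each agent increase, so induction on the number of completed events gives:

> **(∗)** Words $u_1,\dots,u_n\in U$ are the local histories of a history of $C[n]$ if, and only if, all completed events precede all pending events. That history lists the responses to the completed events in increasing order.

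For a sweep protocol, it follows that the infinite histories of $C[n]$ are exactly the sorted merges of $n$ branches of $U$. Here $C[n]$ can be implemented by $n$ identical local controllers and a token without data. In sweep $t$ the token visits the controllers in the direction of $t$. A controller serves its agent while $\tau(u)=t$ and then passes the token on.

### 5.2 Extracting an Index Protocol

**Theorem 5.2.** Consider a family in which every infinite history of every coordinator contains each agent infinitely often. There is an index protocol $C$ such that, for every $n$, every finite history of $C[n]$ is an $n$-view of the family.

*Proof.* **Balanced histories.** For each size $N$ of the family, divide $[0,1)$ into $m=\lceil\log_2N\rceil$ equal half-open intervals, called *cells*. We construct an infinite history $w_N$ of $M_N$, using a clock that starts at $0$.

At each step, choose an agent that receives a sure offer, by Lemma 4.3(a). Let $u$ be its history and $O$ the offer. *Stamp* the step with the current clock value. If this is the agent's $j$-th step, advance the clock by $2^{-j}/N$. The stamps are strictly increasing and lie in $[0,1)$.

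It remains to choose the response. The *class* of the step consists of the agent's earlier offers and responses, the present offer $O$, and the cells of all its stamps, including the present one. The class determines $A(u,O)$. Successive steps of one class take the elements of $A(u,O)$ in cyclic order.

By hypothesis, each agent takes infinitely many steps in $w_N$. Its *record* is its sequence of triples (offer, stamp, response).

**Densities.** A *pattern* is a sequence $\pi=(O_1,I_1,a_1)\cdots(O_r,I_r,a_r)$ in which each $I_j$ is a real interval. An agent *matches* $\pi$ if, for each $j\le r$, the $j$-th triple of its record has offer $O_j$, response $a_j$ and a stamp in $I_j$.

Let $\mu_N(\pi)$ be the fraction of the $N$ agents that match $\pi$. Let $\mu(\pi)$ be the limit of $\mu_N(\pi)$ along a fixed nonprincipal ultrafilter on the sizes. Then $\mu$ is monotone and finitely additive in each interval. We need three more facts.

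**(D1)** *The fraction of agents whose $j$-th stamp lies in a given interval of length $\ell$ is at most $2^j\ell+1/N$.* This holds because the $j$-th stamps of different agents are at least $2^{-j}/N$ apart.

**(D2)** *$\mu(\pi)=\sum_{O,a}\mu(\pi\cdot(O,[0,1],a))$.* This holds because every record is infinite.

**(D3)** *If $\pi$ has response sequence $u$ and $a,a'\in A(u,O)$, then $\mu(\pi\cdot(O,I,a))=\mu(\pi\cdot(O,I,a'))$.*

To prove (D3), let $r$ be the length of the extended patterns. Suppose first that all their intervals are unions of cells. The $r$-th steps of the agents that match $\pi\cdot(O,I,\cdot)$ then form a union of at most $m^r$ classes. In each class the numbers of responses $a$ and $a'$ differ by at most one. So the two fractions differ by at most $m^r/N$.

In general, each interval agrees on $[0,1)$ with a union of cells, except inside two cells. By (D1), this changes each fraction by at most $\sum_{j\le r}2(2^j/m+1/N)$. Both errors tend to zero, which proves (D3).

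**Typical behaviors.** Let $T=[0,1]\times\{\uparrow,\downarrow\}$, ordered lexicographically with ${\uparrow}<{\downarrow}$. The second component is the direction. For $\eta>0$, define the one-sided neighborhoods

$$J((x,\uparrow),\eta)=(x-\eta,\,x),\qquad J((x,\downarrow),\eta)=(x,\,x+\eta).$$

If $t<t'$, then $J(t,\eta)$ lies entirely to the left of $J(t',\eta)$ for all small $\eta$.

For a sequence $\theta=(O_1,t_1,a_1)\cdots(O_r,t_r,a_r)$ with $t_j\in T$, let $\theta[\eta]$ be the pattern obtained by replacing each $t_j$ with $J(t_j,\eta)$. Call $\theta$ *typical* if $\mu(\theta[\eta])>0$ for every $\eta>0$. The empty sequence is typical.

*Claim. Let $\theta$ be typical, with response sequence $u$. There are an offer $O$, sure after $u$, and an index $t$, at least as large as those in $\theta$, such that $\theta\cdot(O,t,a)$ is typical for every $a\in A(u,O)$.*

Suppose first that no extension $\theta\cdot(O,t,a)$ is typical, and fix $x\in[0,1]$. There are finitely many offers, responses and directions. By monotonicity, one value $\eta_x>0$ therefore gives density zero to all extensions with index $(x,\uparrow)$ or $(x,\downarrow)$. The single point $x$ contributes nothing, by (D1). Hence

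$$\mu\bigl(\theta[\eta_x]\cdot(O,(x-\eta_x,x+\eta_x),a)\bigr)=0\quad\text{for all }O\text{ and }a.$$

Finitely many of these open intervals cover $[0,1]$. If $\eta$ is the least of their radii, (D2) gives $\mu(\theta[\eta])=0$, a contradiction.

So some extension $\theta\cdot(O,t,a)$ is typical. For every $\eta$, some agent matches its pattern. Hence $O$ is sure after $u$ and $a\in A(u,O)$. Since stamps increase, taking $\eta$ small shows that $t$ is not below any index in $\theta$. By (D3), the extension remains typical when $a$ is replaced by any other response. This proves the claim.

We now define $C$ by recursion, keeping a typical sequence $\theta_u$ for each $u\in U$. Let $\theta_\epsilon$ be empty. Apply the claim to $\theta_u$ to obtain $O(u)$ and $\tau(u)$, and put $\theta_{ua}=\theta_u\cdot(O(u),\tau(u),a)$ for each response $a$. This is an index protocol.

**Embedding its histories.** Let $h$ be a finite history of $C[n]$ and let $u_i=h|i$. Choose a child $u_ia_i$ in $U$ and write $\theta_i=\theta_{u_ia_i}$. The entries of $\theta_i$ correspond to the completed events of agent $i$, followed by its pending event.

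Choose $\eta_1$ so small that the neighborhoods $J(t,\eta_1)$ of the distinct indices in $\theta_1,\dots,\theta_n$ are disjoint and ordered like the indices. For $i=1,\dots,n$, choose $0<\eta_{i+1}<\eta_i$ with

$$\sum_{j\le|\theta_i|}2^j\,\eta_{i+1}<\mu(\theta_i[\eta_i]).$$

Let $\pi_i$ be obtained from $\theta_i$ by replacing each index $t$ with the interval $J(t,\eta_i)\setminus J(t,\eta_{i+1})$. By (D1), $\mu(\pi_i)>0$. An ultrafilter is closed under finite intersections, so there is one size $N$ with $\mu_N(\pi_i)>0$ for all $i$.

Choose an agent $p_i$ of $w_N$ that matches $\pi_i$. These agents are distinct, because their first stamps lie in disjoint intervals. Consider the order of their matched steps in $w_N$.

- Steps with different indices occur in the order of the indices, by the choice of $\eta_1$.
- At an index $(x,\uparrow)$, the steps of $p_i$ lie in $(x-\eta_i,\,x-\eta_{i+1}]$, so smaller $i$ comes first.
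- At an index $(x,\downarrow)$, they lie in $[x+\eta_{i+1},\,x+\eta_i)$, so larger $i$ comes first.
- The steps of one agent occur in their own order.

This is the order of events in $C[n]$. By (∗), the completed events come first and spell $h$. The pending events, and hence all later steps of the agents $p_i$, come afterwards. So the restriction of $w_N$ to $(p_1,\dots,p_n)$ begins with $h$. ∎

### 5.3 From Indices to Sweeps

**Theorem 5.3 (Normal form).** For every template $P$ and every specification $\varphi$ of arity $k$, the following are equivalent.

(a) The instance $(P,\varphi)$ is uniformly realizable.

(b) For some sweep protocol $C$, the coordinator $C[k]$ solves size $k$.

(c) For some sweep protocol $C$, the coordinators $C[n]$, for all $n\ge k$, form a uniform family of solutions.

Moreover, every protocol that satisfies (b) satisfies (c).

*Proof.* (a ⇒ b) Take a uniform family. Every infinite restriction of one of its histories to $k$ agents lies in $L$. As in Lemma 4.3(b), every infinite history therefore contains each agent infinitely often.

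Let $C$ be given by Theorem 5.2. The finite histories of $C[k]$ are $k$-views, so its infinite histories lie in $L$. By Lemma 4.3(b), $C[k]$ is a solution.

We claim that, for each $v\in U$, the set $\{u\in U:\tau(u)\le\tau(v)\}$ is finite. Otherwise, König's lemma gives a branch $\beta$ on which $\tau$ never exceeds $t=\tau(v)$. There are two cases.

- If $\tau$ reaches $t$ on $\beta$, let all $k$ agents respond according to $\beta$. Were they all served infinitely often, all pending indices would eventually equal $t$. From then on only one agent would be served.
- If $\tau<t$ throughout $\beta$, let agent $1$ follow $\beta$ and let the others follow a branch through $v$. The others are never served at $v$.

Either case gives an infinite history of $C[k]$ outside $L$. This proves the claim.

Since $U$ is infinite, the claim shows that $\tau(U)$ has the order type of $\mathbb N$ and that $\tau$ is unbounded on each branch. Renumbering the indices, and keeping their directions, makes $C$ a sweep protocol.

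(b ⇒ c) An infinite history of $C[k]$ is a merge of $k$ branches, so it contains each agent infinitely often. All computations with that history are therefore fair, and the history lies in $L$.

Restricting a sorted merge of $n$ branches to $k$ agents, taken in increasing order, gives the sorted merge of their $k$ branches. Any other order gives a permutation of it. By Lemma 4.3(b), $C[n]$ is a solution.

For the same reason, each $k$-view is a permuted finite history of $C[k]$. If all prefixes of an infinite word are $k$-views, infinitely many of them use the same permutation. The word is then a permuted history of $C[k]$ and lies in $L$.

(c ⇒ a) is immediate. ∎

## 6 Synthesis Algorithms

A sweep protocol is *finite-state* if its directions are ultimately periodic and its local controller is a finite automaton. That automaton reads the agent's responses and one tick per sweep, and decides whether to make an offer or to pass the token. The coordinator $C[n]$ then needs $O(n)$ bits.

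A correct finite-state protocol has bounded rank. Its $k$-views are generated by a finite automaton, so a run of $\mathcal B$ with too many accepting visits could be pumped to an accepted limit of views. In the two classes below, uniform realizability is therefore the same as realizability with bounded rank.

### 6.1 Separable Specifications

A specification is *separable* if it is the conjunction of two requirements:

- the $k$ agents are always in a tuple of states from a set $\mathit{Inv}\subseteq S^k$, given by a Boolean formula; and
- the computation of each single agent satisfies an LTL formula $\psi$.

Examples 0 and 1 are of this form. The agents may be non-deterministic, and both requirements may concern hidden behavior.

**Theorem 6.1.** Uniform realizability is decidable for separable specifications, in space exponential in $|P|$ and doubly exponential in $|\psi|$. In the positive case a finite-state sweep protocol can be computed. For $k=2$ and $\psi=\mathsf{True}$, the problem is EXPSPACE-complete.

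The algorithm summarizes the rest of the population by one pair of sets per sweep. A *mode* is a pair $Z\subseteq Y\subseteq S$ such that $\mathit{Inv}$ contains every tuple with one entry in $Y$ and all other entries in $Z$. The token holder may use $Y$, and waiting agents stay in $Z$.

For a sweep protocol, the local histories that can occur at the start of sweep $t$ form the set

$$U_t=\{u\in U:\ \tau(u)\ge t,\text{ and }\tau(v)<t\text{ for every proper prefix }v\text{ of }u\}.$$

The protocol *obeys* a sequence of modes $(Z_t,Y_t)_{t\ge0}$ if $K(u)\subseteq Z_t$ for all $u\in U_t\cup U_{t+1}$, and $K(u)\subseteq Y_t$ whenever $\tau(u)=t$. Let $L_\psi$ consist of the words $w\in\Sigma^\omega$ such that every computation of $P$ with history $w$ satisfies $\psi$.

**Lemma 6.2.** For a sweep protocol $C$ and a separable specification, $C[k]$ is a solution if, and only if, all branches of $U$ lie in $L_\psi$ and $C$ obeys some sequence of modes.

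*Proof.* (left-to-right) Every computation of $P$ whose history is a branch of $U$ is part of a fair computation of $P^k\parallel C[k]$. So the branches lie in $L_\psi$.

Let $Z_t$ be the union of the sets $K(u)$ with $u\in U_t\cup U_{t+1}$. Let $Y_t$ contain, in addition, the sets $K(u)$ with $\tau(u)=t$. We must show that $(Z_t,Y_t)$ is a mode.

Take a tuple with one entry in $Y_t$ and the others in $Z_t$, and choose a witnessing history for each entry. Assign these histories to the agents in the direction of sweep $t$. Put first those from $U_{t+1}$, then the one outside $U_t\cup U_{t+1}$ if there is one, and then the rest.

All completed events have index at most $t$, and all pending events have index at least $t$. At index $t$, the chosen arrangement puts the completed events first. By (∗) and independence, the chosen states are reached simultaneously. This computation extends to a maximal fair one, so every ordering of the states lies in $\mathit{Inv}$.

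(right-to-left) Consider a finite history whose least pending event is $(i,u_i)$, with $\tau(u_i)=t$. Agent $i$ is in $Y_t$. Let $j\ne i$.

- If $\tau(u_j)>t$, then $u_j\in U_{t+1}$ by (∗).
- If $\tau(u_j)=t$, then $j$ follows $i$ in the direction of $t$. By (∗) it has no completed event of index $t$, so $u_j\in U_t$.

In both cases agent $j$ is in $Z_t$, so $\mathit{Inv}$ holds. Every infinite history is a merge of branches in $L_\psi$, and thus lies in $L$. Lemma 4.3(b) applies. ∎

*Proof of Theorem 6.1.* By Theorem 5.3 and Lemma 6.2, it suffices to search for a sequence of modes and a local controller that obeys it.

**A game for one agent.** Take the product of $P$ with a Büchi automaton for $\neg\psi$ and absorb the private steps into the public ones. This recognizes the complement of $L_\psi$, with $b=|S|\cdot2^{O(|\psi|)}$ states. Hence $L_\psi$ has a deterministic parity automaton $D$ with $2^{O(b\log b)}$ states. We take its priorities to be at least $2$. It accepts if the largest priority seen infinitely often is even.

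Fix a sequence of modes. A position of the game consists of a round number $t$ and a triple $(K,q,c)$. Here $K$ is the set of possible agent states, $q$ is a state of $D$, and $c$ is the largest priority of $D$ met in this round, or $1$ if there is none. Play starts in round $0$, with $K(\epsilon)$ and the initial state of $D$. The controller has two kinds of move.

- If $K\subseteq Y_t$, it may make a sure offer. The opponent chooses a response, and $K$, $q$ and $c$ are updated. This has priority $1$.
- It may pass to round $t+1$. This has priority $c$, after which $c$ is reset to $1$.

The controller loses if a round $t$ begins or ends with $K\not\subseteq Z_t$. Otherwise the parity condition decides. Such a play is won exactly when it has infinitely many passes, infinitely many offers, and a response sequence in $L_\psi$.

A protocol that obeys the modes and has its branches in $L_\psi$ gives a winning strategy: at history $u$, pass until round $\tau(u)$ and then offer $O(u)$. Conversely, a winning strategy makes an offer after each of its response sequences $u$. That offer and its round define $O(u)$ and $\tau(u)$, and give such a protocol. All directions may be taken to be $\uparrow$.

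**Finding the modes.** Let $Q$ be the finite set of triples $(K,q,c)$. By positional determinacy, a winning strategy may be taken to be a sequence of maps $\sigma_t$ from $Q$ to moves.

Consider words whose $t$-th letter is $(Z_t,Y_t,\sigma_t)$. A Büchi automaton with polynomially many states in $|Q|$ recognizes the words that admit a losing play. It guesses the triple at the start of each round. The possible courses of a round are paths in a finite graph determined by the letter. The automaton accepts if it finds a violated constraint, a round that never ends, or an odd priority that is the largest to occur infinitely often.

The instance is uniformly realizable exactly when this automaton is not universal. Its letters and transitions can be generated in space polynomial in $|Q|$ and the input, which gives the stated bound. An ultimately periodic rejected word yields a finite-state protocol.

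The lower bound is proved in Appendix A.1. ∎

### 6.2 Passive Agents

**Theorem 6.3.** For passive templates and arbitrary specifications, uniform realizability is decidable, and is in PSPACE for fixed $k$. In the positive case a finite-state sweep protocol can be computed.

*Proof.* For a passive template, a single enabled action is a sure offer. A correct sweep protocol may therefore be pruned to one branch, which only removes histories. After empty sweeps are deleted, it is described by a *code* $v_0d_0v_1d_1\cdots$. Here $v_t\in\Sigma^+$ lists the actions of sweep $t$, and $d_t$ is its direction.

The only infinite history of $C[k]$ is then a concatenation of blocks. Block $t$ is $(v_t.1)\cdots(v_t.k)$ if $d_t={\uparrow}$, and $(v_t.k)\cdots(v_t.1)$ otherwise.

A history determines a computation. So the histories of $P^k$ that lie in $L$ are recognized by a Büchi automaton $\mathcal A$, of size $|S|^k2^{O(|\varphi|)}$ for fixed $k$. We construct a Büchi automaton for the codes whose history $\mathcal A$ accepts.

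At the start of $v_t$ it holds a state $q_0$ of $\mathcal A$, and guesses $d_t$ and states $q_1,\dots,q_{k-1}$. While reading $v_t$ it runs $k$ copies of $\mathcal A$. Copy $j$ starts in $q_{j-1}$ and reads the actions of the $j$-th agent in direction $d_t$. On reading $d_t$, the automaton checks its guess and checks that copy $j$ ended in $q_j$ for each $j<k$. It continues from the final state of copy $k$, and signals acceptance if any copy met an accepting state.

For fixed $k$ this automaton has $O(|\mathcal A|^{2k})$ states. By Theorem 5.3, the instance is uniformly realizable exactly when its language is nonempty. That is decidable in polynomial space, and an accepted ultimately periodic code is a finite-state protocol. ∎

When both restrictions hold, uniformity can be dropped. Appendix A.2 derives the following from a theorem of Colcombet, Fijalkow and Ohlmann.

**Proposition 6.4.** Realizability is decidable for passive templates with separable specifications.

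## 7 Limits of Parameterized Coordination

We use the theorem of Berger [1966] that it is undecidable whether a finite set of Wang tiles can tile the plane. By König's lemma, it can do so exactly when it can tile arbitrarily large squares.

### 7.1 Passive Agents without Uniformity

**Theorem 7.1.** Realizability is undecidable, even for $k=2$ and passive templates with one state.

A tiling needs a notion of neighbor, but the restriction to two agents does not reveal whether a third lies between them. We make the coordinator count through all possible spacings of the agents. At some moment, consecutive agents must then be exactly one unit apart.

*Proof.* Fix a set of tiles. A *block* consists of three fields:

- a *position*, which is a word in $0^*10^*$;
- a *column* of vertically matching tiles, exactly one of which is marked; and
- a *flag*, either low or high.

We define a relation $R$ on nonempty sequences of blocks. For $(w,w')\in R$, the two words must have equally many blocks, and corresponding fields must have equal lengths. In each block, the $1$ of $w'$ must not precede the $1$ of $w$. Let $d\in\{0,1,2\}$ be the distance between them, truncated at $2$. We further require the following.

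1. In every block, the marked tile of $w$ comes strictly before that of $w'$.
2. In the first block $d=0$, and in the last block $d=2$.
3. If a block with distance $d$ is followed by one with distance $d'$, then one of these holds for the flags of $w$ and $w'$ in the earlier block:
   - they are (low, low), $d=2$ and $d'=0$;
   - they are (low, high) and $d'\le d+1$;
   - they are (high, high) and $d'=d$.
4. In every block with $d=1$, the column of $w'$ fits to the right of the column of $w$.

An *$n$-chain* is a sequence $w_1,\dots,w_n$ with $(w_i,w_j)\in R$ for all $i<j$. We claim that the plane can be tiled if, and only if, $n$-chains exist for all $n\ge2$.

(left-to-right) Fix a tiling. Use one block for each number $\nu=0,\dots,3^{n-1}-1$. Write $\nu=\sum_{i<n}g_i3^{i-1}$ in base three, and let $x_i=g_1+\dots+g_{i-1}$. In this block, $w_i$ has its $1$ at offset $x_i$ in a field of length $2n$. Its column consists of rows $1,\dots,n$ of column $x_i$ of the tiling, with row $i$ marked.

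In every block but the last, let $c$ be least with $g_c<2$, and make exactly $w_1,\dots,w_c$ low. Incrementing $\nu$ changes $g_1,\dots,g_{c-1}$ from $2$ to $0$, increases $g_c$ by one, and preserves the other digits. This gives condition 3 for every pair. The other conditions are immediate.

(right-to-left) Take an $n$-chain. In each block, let $g_i$ be the truncated distance between $w_i$ and $w_{i+1}$, and let $\nu=\sum_{i<n}g_i3^{i-1}$.

By condition 3, in each block but the last the low words form an initial segment $w_1,\dots,w_c$. If $c=0$, the next block has the same value. If $c=n$, it has value $0$. Otherwise the value increases by at most

$$3^{c-1}-\sum_{i<c}2\cdot3^{i-1}=1.$$

The value starts at $0$ and ends at $3^{n-1}-1$, so it takes every value in between. In some block, therefore, all $g_i$ equal $1$. By condition 4 the $n$ columns of that block fit side by side, and by condition 1 their height is at least $n$. So an $n\times n$ square can be tiled. This proves the claim.

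Let $P$ have one state, with a public loop for every letter used above and for a new letter $\sharp$. Let $\varphi$ say the following. If agent $1$ moves first, then the two agents alternate, and they spell $w\sharp^\omega$ and $w'\sharp^\omega$ for some $(w,w')\in R$. This is a first-order property, so it can be expressed in LTL.

An $n$-chain gives a solution at size $n$, which spells the padded words in round-robin order. Conversely, take a maximal fair computation of a solution and order the agents by their first moves. Their words form an $n$-chain. ∎

Each single size is decidable. So no computable bound on $n$ suffices to test realizability, even for these templates.

The construction also answers a question about *automatic graphs*, whose vertices are finite words and whose edges are recognized by a synchronous finite automaton. The existence of an infinite clique in such a graph is decidable [Kuske and Lohrey 2010]. Barceló, Figueira and Morvan [2023, Conjecture 7.3] conjectured the same for boundedness of cliques, and the question is listed again in their later article.

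**Corollary 7.2.** It is undecidable whether the finite cliques of an automatic graph have bounded size.

*Proof.* The relation $R$ is synchronous and regular. Order a clique of the graph $R\cup R^{-1}$ by the position of the marked tile in the first block. By condition 1, the result is a chain. Conversely, every chain is a clique. ∎

### 7.2 Arbitrary Agents

**Theorem 7.3.** Realizability is undecidable for separable specifications, even when $k=2$ and $\psi=\square\lozenge p$ for a set of states $p$.

The proof, in Appendix A.3, lets one adversarial agent run a counter machine whose counters are made of the other agents. Finally, uniformity alone does not give decidability.

**Proposition 7.4.** For arbitrary templates and specifications of arity $2$, uniform realizability is undecidable.

*Proof.* In each round, an agent privately chooses a bit, reports it, and accepts any tile. Its *start* is the first round in which it reports $1$. Its *column* is the sequence of tiles received from that round on.

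The specification says that if agent $1$ synchronizes first, then three conditions hold. The two agents perform their rounds alternately. Both columns match vertically. If either agent starts exactly one round after the other, its column fits to the right of the other's. These are first-order properties.

A tiling of the plane gives a sweep protocol with one round per sweep, in which an agent with start $x$ receives the upper half of column $x$. Conversely, given a solution at size $n$, let agent $i$ start in round $i$. The columns tile a strip of width $n$. Theorem 5.3 completes the reduction. ∎

## 8 Discussion and Related Work

For independent identical agents, uniform coordination requires no exchange of information between the agents' controllers beyond a token. The search for a modular solution is therefore complete: if there is no sweep protocol, there is no uniform family of central coordinators.

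The results do not cover direct interaction between agents, which the model of Bansal et al. allows. That extension would need a different normal form. For instance, agents that can leave a two-person room only after meeting each other must be served in pairs.

#### Coordination Synthesis

The model, and the automaton that absorbs hidden actions, are due to Bansal et al. [2020]. Reasoning with sets of possible states goes back to Reif [1984]. Both works treat one system of fixed size.

#### Parameterized Synthesis

Attie and Emerson [1998] build programs for many similar processes from a solution for two. Jacobs and Bloem [2014] synthesize token rings using the cutoffs of Emerson and Namjoshi [1995], and show that their general problem is undecidable. These methods prescribe the form of the solution. The implication from (b) to (c) in Theorem 5.3 is a cutoff argument in their tradition. The new part is the implication from (a) to (b), which derives the architecture from unrestricted central coordinators. Bérard et al. [2020] study parameterized synthesis for first-order specifications, mainly without an order on events.

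#### Population Control

Bertrand et al. [2019] and Colcombet et al. [2021] control a population by applying the same action to all its members, with a reachability objective. Here agents are served individually and asynchronously. The device of an adversary that divides agents evenly among transitions appears in Bertrand et al. Theorem 5.2 also balances them in time, in order to recover the schedule.

#### Symmetry Arguments

Naor and Stockmeyer [1995] use Ramsey's theorem to make constant-time distributed algorithms depend only on the order of identifiers. Sanjari et al. [2024] use exchangeability to obtain symmetric independent policies for large stochastic teams with expected costs. Theorem 5.2 is similar in spirit to both. It differs in that it preserves worst-case properties of a schedule chosen adaptively by the coordinator.

#### Undecidability

Proposition 7.4 adapts the staggered-start argument of Pnueli and Rosner [1990]. The restarting simulation in Theorem 7.3 follows the treatment of lossy counter machines by Mayr [2003].

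## Appendix

### A.1 The Lower Bound in Theorem 6.1

We reduce from the standard corridor tiling problem of exponential width. The input consists of relations $H$ and $V$ on tiles, an initial tile, and a number $m$ in unary. The question is whether some infinite sequence $z_0z_1\cdots$ begins with the initial tile and satisfies $H(z_r,z_{r+1})$ and $V(z_r,z_{r+2^m})$ for all $r$. It is EXPSPACE-hard, since such a sequence can list the configurations of a non-rejecting machine that uses exponential space.

In each round, an agent accepts a tile and then an $m$-bit number, least significant bit first. It then reports either *go* or, at most once, *mark*, by private choice. It checks the initial tile and the relation $H$.

On marking in round $r$, it stores the current tile. It expects the next rounds to carry the numbers $0,1,\dots,2^m-1$. When it first receives the all-ones number, it checks $V$ between the stored tile and the current one.

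To check the counting, it privately selects a bit position on marking and tracks the expected value of that bit. The bit starts at $0$ and flips exactly when all lower bits are $1$. This takes polynomially many states. A failed check leads to an error state, and any miscount fails the check for some private selection.

The agent also remembers its last tile and the number of tiles received, modulo $4$. The invariant forbids error states, counts that differ by $2$, and equal counts with different last tiles.

A valid sequence gives a sweep protocol with one round per sweep. Conversely, consider a correct sweep protocol and any two of its branches. In their merge the tile counts never differ by more than one, so for each $r$ both counts equal $r$ at some moment. All branches therefore receive the same sequence of tiles. For every $r$ some branch marks in round $r$, so that sequence is valid. ∎

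### A.2 Proof of Proposition 6.4

The *simple sequential flow problem* is given by a finite set of vertices, a source, a target, and finitely many capacity matrices with entries in $\mathbb N\cup\{\omega\}$. A step moves all pebbles simultaneously, so that the number going from $v$ to $v'$ is at most the corresponding entry of one chosen matrix. The question is whether, for every $n$, some sequence of steps takes $n$ pebbles from the source to the target. This is decidable [Colcombet et al. 2021, Theorem 5.1].

Let $G$ be the product of $P$ with a Büchi automaton for $\psi$, with a single initial vertex $g_0$. A placement of pebbles on $G$ is *legal* if every $k$ of them satisfy $\mathit{Inv}$. Since $P$ is passive, size $n$ is solvable exactly when $n$ pebbles starting at $g_0$ can be moved one at a time, through legal placements, so that each enters accepting vertices infinitely often.

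We claim that this holds for all $n$ if, and only if, some vertex $g$ has the following two properties for all $n$.

1. One can legally move $n$ pebbles from $g_0$ to $g$.
2. One can legally move $n$ pebbles from $g$ back to $g$ so that each enters an accepting vertex.

For sufficiency, perform the first movement and repeat the second. For necessity, an infinite run contains two equal placements between which every pebble enters an accepting vertex. Keep only the pebbles on the most occupied vertex of that placement. At least $n/|G|$ remain, and removing pebbles preserves legality. Some vertex thus works for arbitrarily large numbers of pebbles, and hence for all.

The second property is a reachability question in $G\times\{0,1\}$, where the bit records an accepting visit. In both questions, a permitted step moves at most one pebble along an edge, leaves the others in place, and has legal endpoints. The matrices of such steps form a downward closed set, and membership depends only on the entries truncated at $k$. The set is therefore described by a computable list of capacities with entries in $\{0,\dots,k-1,\omega\}$. So both properties are decidable. ∎

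### A.3 Proof of Theorem 7.3

We reduce from the halting problem for deterministic two-counter machines started at zero.

**A program on piles.** There are six piles of pebbles: *pool*, $c_1$, $c_2$, *clock*, *gate* and *trash*. All pebbles start in *pool*. There are two operations.

- $\mathit{flush}(A,B)$ transfers all of $A$ to $B$.
- $\mathit{move}(A,B)$ transfers one pebble, and stops the program if $A$ is empty. It may instead *fail*, sending the pebble to *trash*, and is then retried.

The program begins each machine instruction with $\mathit{move}(\mathit{pool},\mathit{clock})$. It simulates an increment by $\mathit{move}(\mathit{pool},c_j)$. At a test it guesses either "nonzero", and decrements by $\mathit{move}(c_j,\mathit{pool})$, or "zero", and executes $\mathit{flush}(c_j,\mathit{trash})$. At the halting instruction it flushes $c_1$, $c_2$ and *clock* into *pool*, and restarts.

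If the machine halts, then with enough pebbles, correct guesses and no failures, the program runs forever.

Conversely, suppose that the program has an infinite run with finitely many pebbles. Eventually *trash* stops growing, so there are no more failures and all guesses are correct. Only restarts empty *clock*, so there are infinitely many restarts. Between two late restarts the program performs a faithful halting computation.

**The template.** An agent privately chooses to be a *pebble* or a *driver*, and announces its choice. All public transitions have distinct actions.

A pebble has a state for each pile, with a public self-loop, and starts in *pool*. For distinct piles $A$ and $B$ it has public transitions $A\to[A,B]\to B$ through a transit state.

A driver starts in an idle state, and all its other states are *active*. Some active states are labelled $\mathit{open}(A,B)$ or $\mathit{empty}(A)$. The invariant forbids the following pairs:

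- two active drivers;
- two pebbles in *gate*;
- an active driver and an agent that has not announced its role;
- an active driver and a pebble in $[A,B]$, unless the driver's label is $\mathit{open}(A,B)$;
- a driver labelled $\mathit{empty}(A)$ and a pebble in $A$.

The only path out of the idle state passes through $\mathit{empty}(A)$ for every $A\ne\mathit{pool}$, and then executes the program. The driver makes the program's guesses privately and announces them. It executes $\mathit{flush}(A,B)$ by passing through $\mathit{open}(A,B)$ and then $\mathit{empty}(A)$.

For $\mathit{move}(A,B)$ it enters $\mathit{open}(A,\mathit{gate})$, where the coordinator has two options.

- *Exit.* The driver passes through $\mathit{empty}(A)$ and $\mathit{empty}(\mathit{gate})$ to the idle state.
- *Ask.* The driver enters an unlabelled state, privately chooses *yes* or *no*, and announces it. After *yes* it executes $\mathit{flush}(\mathit{gate},B)$ and proceeds. After *no* it executes $\mathit{flush}(\mathit{gate},\mathit{trash})$ and retries.

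The formula $\psi$ says that, infinitely often, the agent is not an active driver.

**If the machine does not halt, every size is solvable.** The coordinator first collects all roles. It then takes each driver in turn, moves all pebbles to *pool*, and runs that driver. For a flush, it transfers the pebbles while the driver is in the open state. For a move, it exits if $A$ is empty, and otherwise puts one pebble in *gate* and asks.

This maintains the invariant and produces a run of the program, in which *no* is a failure. Every such run is finite, so the driver returns to idle. After the last driver, the coordinator lets each pebble take its self-loop, and repeats the cycle. All its offers are sure, so it is a solution.

**If the machine halts, large sizes are not solvable.** Suppose that $M$ is a solution. Take a maximal fair computation with one driver and sufficiently many pebbles, in which the driver guesses correctly and answers *yes* exactly when *gate* is occupied.

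The driver synchronizes infinitely often, so it leaves the idle state. The invariant then forces all pebbles to be in *pool*, and forces each flush to have its intended effect. During a move at most one pebble enters *gate*. So *yes* transfers exactly one pebble, and *no* changes nothing.

The driver thus follows the infinite faithful run, apart from retries that have no effect. In every $\mathit{move}(A,B)$, either $A$ or *gate* is nonempty, and no pebble can change piles during an exit. No exit can therefore be completed. The driver stays active forever, which violates $\psi$. ∎
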